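# Safe Peeling Without Branching for $\ell_0$-Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe peeling shrinks the box constraint used by Branch-and-Bound (BnB) solvers for $\ell_0$-regularized least-squares. A smaller box gives a tighter relaxation, which may allow further peeling. We ask what this feedback can prove on its own, and how long it takes. We show that every box-constrained instance has a reformulation, with five times as many columns, that peeling solves at the root node to a prescribed accuracy. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time relaxation is always as tight as iterated peeling. We then show that the worst-case number of peeling rounds is doubly exponential in the number of undecided variables, with matching upper and lower bounds. Finally, deciding whether peeling can prune a node is coNP-complete with only two undecided variables.

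## I. Introduction

We consider the $\ell_0$-regularized least-squares problem
$$
\min_{\mathbf x\in[\mathbf l,\mathbf u]}\ \mathrm P(\mathbf x)\triangleq\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\|\mathbf x\|_0 \tag{1}
$$
where $\mathbf y\in\mathbb R^m$, $\mathbf A\in\mathbb R^{m\times n}$, $\lambda>0$, and $\mathbf l\le\mathbf 0\le\mathbf u$ are "Big-M" bounds. This problem is NP-hard [2], and exact solvers mostly rely on BnB [3]–[6]. Their relaxations weaken as the box grows. Guyard, Monnoyer, Elvira and Herzet [1] therefore introduced *safe peeling*, a test that removes slices of the box containing no competitive point. Their implementation repeats the test many times at each node, always on the latest box. This raises a question: *what does peeling achieve if one keeps repeating it instead of branching, and at what cost?*

Peeling belongs to the family of bound-tightening methods [7], as does iterative Big-M strengthening [8]. Caprara and Locatelli [9] proved that the limit of such iterations does not depend on the order of the updates. With Monaci [10], they identified a class of nonconvex problems on which the best possible reduction is reached. The sharpest complexity results we know concern the propagation of linear constraints. For continuous variables, the limit is given by a linear program [11], [12]. For integer variables, it is reached in exponentially many steps, and deciding whether it is non-empty is NP-complete because of the rounding of the bounds [12]. These results do not cover peeling, which rounds nothing but modifies its own relaxation.

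In this paper, we characterize the best lower bound that peeling can certify and give a pseudo-polynomial procedure to approximate it. We then prove three main results.

- *Peeling can replace branching.* After a reformulation with $5n$ columns, peeling at the root node closes the optimality gap to a prescribed accuracy and reveals a near-optimal support (Theorem 1).
- *Peeling can be exponentially slower than exhaustive search.* With $d$ undecided variables and data of size polynomial in $d$, the worst-case number of rounds is $2^{2^{\Theta(d)}}$ (Theorem 2).
- *Predicting the outcome of peeling can be harder than solving the node.* It is coNP-complete for $d=2$, where four convex problems solve the node (Theorem 3).

Sec. III recalls pruning and peeling. Sec. IV introduces the peeling bound and Sec. V states the main results. Proofs are gathered in the appendices.

## II. Notations

Vector inequalities are component-wise, $\mathbf a_j$ is column $j$ of $\mathbf A$, and $[x]_+=\max(x,0)$. We write $f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2$ and use the convention $0/0=0$. A *box* is a set $B=[\mathbf l,\mathbf u]$ with $\mathbf l\le\mathbf 0\le\mathbf u$. In complexity statements, all the data are rational and $L$ is their total bit size.

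## III. Principles of Pruning and Peeling

### A. Pruning

A node $\nu$ partitions the indices into $\nu_0$ (set to zero), $\nu_1$ (counted as non-zero) and $\nu_\bullet$ (undecided). We let $d=|\nu_\bullet|$. At the root node, every index is undecided. An *instance* consists of $(\mathbf A,\mathbf y,\lambda)$, a node and an initial box $B_0$. Its value is
$$
p\triangleq\min\{f(\mathbf x)+\lambda|\nu_1|+\lambda\|\mathbf x_{\nu_\bullet}\|_0:\ \mathbf x\in B_0,\ \mathbf x_{\nu_0}=\mathbf 0\}. \tag{2}
$$
A *sub-box* is a box $B\subseteq B_0$ that differs from $B_0$ only in undecided coordinates. The relaxed objective on a sub-box $B=[\mathbf l,\mathbf u]$ is
$$
\mathrm R(\mathbf x;B)\triangleq f(\mathbf x)+\lambda|\nu_1|+\lambda\sum_{i\in\nu_\bullet}\Big(\frac{[x_i]_+}{u_i}-\frac{[-x_i]_+}{l_i}\Big) \tag{3}
$$
if $\mathbf x\in B$ and $\mathbf x_{\nu_0}=\mathbf 0$, and $+\infty$ otherwise. Its minimum is denoted $r(B)$.

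We fix a level $\bar p\ge0$, which in a BnB run is the value of the best known point. The node is *pruned* when the current box satisfies $r(B)>\bar p$.

### B. Peeling

For $j\in\nu_\bullet$, let $\mathrm R_j$ be defined as in (3) with the $j$-th summand replaced by $1$. A peeling *step* replaces $u_j$ by some $\alpha\in[0,u_j)$ such that
$$
\min\{\mathrm R_j(\mathbf x;B):\ x_j\ge\alpha\}>\bar p, \tag{4}
$$
or acts symmetrically on $l_j$. A *round* simultaneously applies any collection of steps tested on the same box.

The test of [1, Prop. 1] evaluates the Fenchel dual of the problem in (4) at a chosen dual vector. Since $f$ is finite everywhere, the dual optimum is attained and there is no duality gap. Thus (4) is that test with the best dual vector. Our lower bound on the number of rounds therefore holds for every way of choosing dual vectors.

## IV. The Peeling Bound

### A. Stable boxes

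A *side* of a sub-box $B$ is a set $\{\mathbf x\in B:x_j=u_j\}$ with $u_j>0$, or $\{\mathbf x\in B:x_j=l_j\}$ with $l_j<0$, where $j\in\nu_\bullet$. We call $B$ *stable at level $q$* if the set
$$
\{\mathbf x:\ \mathrm R(\mathbf x;B)\le q\} \tag{5}
$$
is non-empty and meets every side of $B$. A point of (5) lying on a side is a *witness* for that side. We define the *peeling bound* as
$$
\pi\triangleq\min\{q:\ \text{some sub-box is stable at level } q\}. \tag{6}
$$

**Lemma 1.** *The minimum in (6) is attained and $r(B_0)\le\pi\le p$. If $d\le1$, then $\pi=p$.*

### B. Tractable approximation

Given $\delta>0$, we call *$\delta$-peeling* the following procedure. It applies steps $u_j\leftarrow[u_j-\delta]_+$ and $l_j\leftarrow-[-l_j-\delta]_+$ that pass their test, in any order. It stops when the node is pruned or no such step remains. Let $M$ be the largest magnitude of a bound of $B_0$, and let $a=\max_j\|\mathbf a_j\|_2$.

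**Proposition 1.** *Some finite sequence of rounds prunes the node if and only if $\bar p<\pi$. Moreover, $\delta$-peeling stops after at most $2d\lceil M/\delta\rceil$ steps. If it has not pruned the node, its final box is stable at level*
$$
\tfrac12\big(\sqrt{2\bar p}+a\delta\big)^2. \tag{7}
$$

A stalled run thus certifies that $\pi$ is at most (7). Each test (4) is a convex quadratic program, solvable in polynomial time [17]. By bisection on $\bar p$, one can therefore compute $\pi$ within $\varepsilon$ in time polynomial in $L$, $1/\varepsilon$ and the largest magnitude of the data.

## V. Power and Cost of Peeling

### A. Peeling can replace branching

**Theorem 1.** *Consider an $m\times n$ instance of (1) with value $p$, and a rational $\varepsilon\in(0,\tfrac12]$. One can construct in polynomial time an $(m+4n)\times5n$ instance, with box $[-1,1]^{5n}$ and regularization parameter $\Lambda$, whose value $\tilde p$ and peeling bound $\tilde\pi$ at the root node satisfy*
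$$
p-\varepsilon\ \le\ \tilde\pi-4n\Lambda\ \le\ \tilde p-4n\Lambda\ \le\ p+\varepsilon. \tag{8}
$$
*Moreover, the new instance has $n$ distinguished pairs of variables $(x_{i,0},x_{i,1})$ with the following property. If a sub-box is stable at level $4n\Lambda+q$ with $q\le p+1$, then some feasible point $\mathbf z$ of (1) with $\mathrm P(\mathbf z)\le q+\varepsilon$ is supported in $\{i:u_{i,1}>u_{i,0}\}$.*

The construction assigns a distinct value to each candidate support, and the largest upper bound among the pairs acts as a counter. Peeling lowers this counter, and can only stop at a support that attains the requested level up to $\varepsilon$. Lexicographic arguments of this kind underlie finite cutting-plane algorithms [13] and small-space cutting-plane proofs [14]. Here the entire state of the search is stored in the Big-M bounds.

**Corollary 1.** *For root nodes with box $[-1,1]^n$, it is NP-hard to distinguish the case $p\le\bar p$ from the case where peeling can prune the node. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a number in $[\pi,p]$.*

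This excludes computing $\pi$, and also dominating it by any other polynomial-time relaxation. The entries of the new instance have polynomial bit size but exponential magnitude. They cannot be made polynomially bounded unless $\mathrm P=\mathrm{NP}$: the procedure of Sec. IV-B would then solve the instances used to prove Corollary 1.

### B. Number of rounds

In the next two statements, $\bar p$ is part of the data.

**Theorem 2.**

*i) If $\bar p<\pi$, then $\delta$-peeling with a suitable $\delta$ prunes the node in at most $2^{L^{O(1)}2^{O(d)}}$ steps.*

*ii) For every $d\ge4$, there is a $(d+1)\times(2d-1)$ instance with $d$ undecided variables, $\lambda=1$ and box $[0,1]^{2d-1}$, in which the entries of $\mathbf A$ and $\mathbf y$ belong to a fixed finite set of rationals, with the following property. At level $\bar p=d+\tfrac{221}{120}$, peeling can prune the node, but every sequence that does so has more than $2^{2^{d-3}-1}$ rounds.*

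For $d=12$, the matrix has size $13\times23$. Exhaustive search solves $4096$ convex problems, whereas peeling needs more than $2^{511}$ rounds before it succeeds.

In this family, two bounds approach a critical value no faster than $1/k$, where $k$ counts rounds. Each subsequent bound lags by the square root of the previous lag. Pruning becomes possible only when the last lag falls below a fixed constant. A similar chain of square roots slows down Newton's method for positive polynomial systems [15].

### C. Predicting the outcome

For fixed $d$, the value $p$ is computable in polynomial time by enumeration. By Lemma 1, so is $\pi$ when $d\le1$. The situation changes at $d=2$.

**Theorem 3.** *For every fixed $d\ge2$, deciding whether peeling can prune a node with $d$ undecided variables is coNP-complete.*

The hardness proof is a reduction from linear multiplicative programming [16].

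## VI. Conclusion

Iterated peeling is strong enough to solve every instance of (1), after reformulation, without branching. Running it to the end can nevertheless cost far more than enumeration. Requiring a minimal progress $\delta$ per step gives a pseudo-polynomial procedure whose loss is bounded by (7).

These are worst-case results, and they do not conflict with the practical gains reported in [1]. We leave open whether the decision problem of Theorem 3 remains in coNP when $d$ is unbounded.

## Appendix A. Proof of the Main Results

We use two facts that follow from (3). First, $\mathrm R=\mathrm R_j$ on a side of index $j$. Second, $\mathrm R$ and $\mathrm R_j$ can only increase when the box shrinks. Together with (4), the second fact gives:

**(F)** *If $B'\subseteq B$ and $\mathrm R_j(\mathbf x;B')\le\bar p$, then after any round applied to $B$, the $j$-th interval still contains $x_j$.*

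### A. Proof of Lemma 1

Let $\mathbf x$ solve (2), and give each undecided coordinate the interval with endpoints $0$ and $x_j$. Then $\mathbf x$ lies on every side of this sub-box and has relaxed value $p$. Hence $\pi\le p$. Stability of $B$ at level $q$ implies $q\ge r(B)\ge r(B_0)$.

Take sub-boxes $B_k$ stable at levels tending to the infimum in (6). By compactness, we may assume that they converge to a sub-box $B$. Each side of $B$ corresponds to a side of $B_k$ for large $k$. We may also assume that the witnesses of these sides converge, as does a chosen point of (5). The function $\mathrm R$ is jointly lower semicontinuous in $(\mathbf x,\mathbf l,\mathbf u)$: on its closed domain, each ratio is continuous where its denominator is non-zero and takes its minimal value $0$ elsewhere. Thus $B$ is stable at the limiting level.

Finally, let $d\le1$ and let $B$ be stable at level $\pi$. If $B$ has a side, $\mathrm R$ equals the objective of (2) at its witness. Otherwise, the two agree on the whole domain of $\mathrm R(\cdot;B)$. In both cases $p\le\pi$. ∎

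### B. Proof of Proposition 1

If $\bar p\ge\pi$, some sub-box $B'$ is stable at level $\bar p$. Applying (F) to its witnesses shows that every box $B$ produced by peeling contains $B'$. Hence $r(B)\le r(B')\le\bar p$, and the node is never pruned.

In $\delta$-peeling, each of the $2d$ bounds moves at most $\lceil M/\delta\rceil$ times. Suppose that the procedure stops at $B$ with $r(B)\le\bar p$, and let $u_j>0$. Since the test fails, some $\mathbf x$ satisfies $\mathrm R_j(\mathbf x;B)\le\bar p$ and $0\le u_j-x_j\le\delta$. In particular, $\|\mathbf y-\mathbf A\mathbf x\|_2\le\sqrt{2\bar p}$. Raising $x_j$ to $u_j$ gives a point $\mathbf x'$ of the side with
$$
\mathrm R(\mathbf x';B)=\mathrm R_j(\mathbf x';B)\le\bar p+a\delta\sqrt{2\bar p}+\tfrac12a^2\delta^2 .
$$
Lower bounds are treated symmetrically, so $B$ is stable at level (7). If $\bar p<\pi$, this level is below $\pi$ for small $\delta$, and $\delta$-peeling must then prune the node. ∎

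### C. Proof of Theorem 1

We may assume that $2\lambda$ is the square of a rational. Indeed, changing $\lambda$ by at most $\varepsilon/(2n)$ changes $\mathrm P$ by at most $\varepsilon/2$, and we can then run the construction with $\varepsilon/2$. The hypothesis on $q$ is used only through $q\le f(\mathbf 0)+1$.

*Construction.* For $\boldsymbol\zeta_+,\boldsymbol\zeta_-,\mathbf b\in\mathbb R^n$, let
$$
\Phi(\boldsymbol\zeta_+,\boldsymbol\zeta_-,\mathbf b)=f(\mathbf z)+\lambda\|\mathbf b\|_2^2,\qquad z_i=u_i\zeta_{i,+}+l_i\zeta_{i,-},
$$
where $f,\mathbf l,\mathbf u$ refer to the original instance. Let $K\ge f(\mathbf 0)+1$ be a Lipschitz constant of $\Phi$ on $[-2,2]^{3n}$ for the sup-norm, of polynomial bit size. Set
$$
\omega=\frac{\varepsilon}{8K},\qquad w_i=\omega\,9^{-i},\qquad\theta=\frac1{112n},\qquad\delta_i=w_i\theta^i,
$$
$$
\tau=\frac{\omega\delta_n}{12n},\qquad\Lambda=\frac{2K}\tau,\qquad\rho=\frac{\varepsilon}{20n\Lambda},\qquad W=\frac{10n\Lambda}{\rho}.
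$$
These numbers have polynomial bit size, and $\rho\le\tau/(40n)$.

For each $i$, the new variables are $x_{i,0},x_{i,1},v_{i,0},v_{i,+},v_{i,-}$, all in $[-1,1]$. We use the affine abbreviations
$$
\zeta_{i,\cdot}=\frac{1-v_{i,\cdot}}\rho\ge0,\qquad s=1-\sum_iw_ix_{i,1}.
$$
The new loss is $\Phi(\boldsymbol\zeta_+,\boldsymbol\zeta_-,(x_{i,1})_i)$ plus $W^2/2$ times the sum of the squares of the $3n$ residuals
$$
x_{i,0}+x_{i,1}-s,\qquad x_{i,0}-\zeta_{i,0},\qquad x_{i,1}-\zeta_{i,+}-\zeta_{i,-}. \tag{9}
$$
This is a least-squares loss with $m+4n$ rational rows.

*Step 1: upper bound.* Let $\mathbf z^\star$ solve (1) and let $\mathbf b$ be the indicator of its support. Write $z_i^\star=u_i\zeta^\star_{i,+}+l_i\zeta^\star_{i,-}$, with non-negative coefficients of sum $b_i$. With $\sigma=(1+\sum_iw_ib_i)^{-1}\in[1-\omega,1]$, set
$$
x_{i,1}=\sigma b_i,\qquad x_{i,0}=\zeta_{i,0}=\sigma(1-b_i),\qquad\zeta_{i,\pm}=\sigma\zeta^\star_{i,\pm}.
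$$
Then $s=\sigma$, the residuals (9) vanish and $4n$ variables are non-zero. Hence $\tilde p\le4n\Lambda+p+K\omega$.

*Step 2: consequences of stability.* Fix a sub-box stable at level $4n\Lambda+q$ with $q\le K$, and let $S$ be the corresponding set (5). The level is at most $5n\Lambda$, so the residuals (9) have magnitude at most $\rho$ on $S$. Consequently $x_{i,\beta}\ge-\rho$ and $0\le\zeta_{i,\cdot}\le2$ on $S$.

Each $v_{i,\cdot}$ is then at least $1-2\rho$, and so is its summand in (3). Let $c=\sum_{i,\beta}[x_{i,\beta}]_+/u_{i,\beta}$. On $S$ we obtain
$$
\Lambda(c-n)+\Phi\le q+6n\rho\Lambda, \tag{10}
$$
and in particular $c\le n+\tau$.

Let $U=\max_{i,\beta}u_{i,\beta}\le1$ and $\Delta_{i,\beta}=U-u_{i,\beta}$. If $u_{i,\beta}>0$, then $U/u_{i,\beta}\ge1+\Delta_{i,\beta}$. If $u_{i,\beta}=0$, then $[x_{i,\beta}]_+=0$. The first residual in (9) therefore gives
$$
Uc\ge n(s-\rho)+\sum_{i,\beta}\Delta_{i,\beta}[x_{i,\beta}]_+ . \tag{11}
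$$
Using $c\le n+\tau$, we find on $S$ that
$$
0\le\sum_{i,\beta}\Delta_{i,\beta}[x_{i,\beta}]_+\le n(U-s)+2\tau. \tag{12}
$$
Thus $s\le U+2\tau$. Since $S\ne\emptyset$ and $s\ge1-\omega/8$, we also have $U\ge1-\omega\ge7/8$.

For $2\tau\le\delta\le1/2$, let $S(\delta)$ be the part of $S$ where $s\ge U-2\delta$. It has three properties.

**(a)** On $S(\delta)$, we have $|s-U|\le2\delta$ and $\sum\Delta_{i,\beta}[x_{i,\beta}]_+\le3n\delta$. This follows from (12).

**(b)** If $\Delta_{k,\beta}\le\delta$, then $u_{k,\beta}>0$ and the witness of this side lies in $S(\delta)$. Indeed, it satisfies $s\ge x_{k,\beta}-2\rho\ge U-2\delta$.

**(c)** If $b_i\in\{0,1\}$ and $\Delta_{i,1-b_i}>\delta_i$, then on $S(\delta)$
$$
|x_{i,1-b_i}|\le\frac{3n\delta}{\delta_i},\qquad|x_{i,1}-Ub_i|\le\frac{6n\delta}{\delta_i}.
$$
The first bound follows from (a) and $x_{i,1-b_i}\ge-\rho$. It implies the second when $b_i=0$. When $b_i=1$, use $|x_{i,1}-U|\le|s-U|+|x_{i,0}|+\rho$.

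*Step 3: a stable box selects a support.* We show by induction on $k$ that some $b_k\in\{0,1\}$ satisfies $\Delta_{k,1-b_k}>\delta_k$.

Suppose that this holds for all $i<k$ but fails for $k$. By (b), the upper sides of $x_{k,0}$ and $x_{k,1}$ have witnesses $\mathbf x^0$ and $\mathbf x^1$ in $S(\delta_k)$. They satisfy
$$
x^1_{k,1}\ge U-\delta_k,\qquad x^0_{k,1}\le(U+2\tau)+\rho-(U-\delta_k)\le3\delta_k,
$$
so $x^1_{k,1}-x^0_{k,1}\ge1/2$. By (a), their values of $s$ differ by at most $4\delta_k$. In the definition of $s$, we bound the coordinates $i<k$ by (c) and the coordinates $i>k$ by the box. This gives
$$
\frac{w_k}2\le4\delta_k+12n\sum_{i<k}\frac{w_i\delta_k}{\delta_i}+2\sum_{i>k}w_i<w_k\Big(4\theta+24n\theta+\frac14\Big)\le\frac{w_k}2,
$$
where we used $w_i\delta_k/\delta_i=w_k\theta^{k-i}$. This contradiction completes the induction.

*Step 4: this support attains the level.* Consider the witness of a side with $u_{k,\beta}=U$. It lies in $S(2\tau)$ and satisfies $s\ge U-2\rho$. By (11), $c\ge n-4n\rho$. Then (10) gives
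$$
\Phi\le q+10n\rho\Lambda=q+\varepsilon/2 .
$$
By (c), $|x_{i,1}-Ub_i|\le\omega$. Hence $|x_{i,1}-b_i|\le2\omega$ and $|\zeta_{i,+}+\zeta_{i,-}-b_i|\le3\omega$.

Replace $x_{i,1}$ by $b_i$, and rescale $(\zeta_{i,+},\zeta_{i,-})$ so that its sum is $b_i$. No argument of $\Phi$ moves by more than $3\omega$. The resulting $\mathbf z$ is feasible for (1), vanishes where $b_i=0$, and satisfies
$$
\mathrm P(\mathbf z)\le q+\varepsilon/2+3K\omega\le q+\varepsilon .
$$
At the same witness, (c) and (9) give $x_{i,b_i}\ge U-3\rho-\omega\ge1/2$. By (a),
$$
\Delta_{i,b_i}\le12n\tau<\delta_i<\Delta_{i,1-b_i}.
$$
Thus $b_i=1$ exactly when $u_{i,1}>u_{i,0}$, which proves the second claim.

Finally, Lemma 1 and Step 1 allow us to take $q=\tilde\pi-4n\Lambda$. This gives $p\le q+\varepsilon$ and proves (8). ∎

### D. Proof of Corollary 1

As in [2], we start from the NP-complete problem of deciding whether $k$ among $n$ given triples cover a set of $3k$ elements. Let $\mathbf A$ be the incidence matrix, and take $\mathbf y=\mathbf 1$, $\lambda=1/(4k+4)$ and the box $[0,1]^n$.

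If a cover exists, its triples are disjoint, so $p\le\lambda k$. Otherwise, every $\mathbf x$ with at most $k$ non-zeros leaves an element uncovered and has $f(\mathbf x)\ge1/2$. Hence $p\ge\lambda(k+1)$.

Apply Theorem 1 with $\varepsilon=\lambda/3$, and set $\bar p=4n\Lambda+\lambda(k+\tfrac12)$. Then $\tilde p\le\bar p$ in the first case and $\tilde\pi>\bar p$ in the second. Any number in $[\tilde\pi,\tilde p]$ distinguishes the two. ∎

### E. Proof of Theorem 2

**Item i).** We use the following form of quantifier elimination [18]. Consider $k$ existentially quantified variables and one free variable, constrained by $s$ quadratic polynomials with integer coefficients of bit size $b$. The solution set has a quantifier-free description by integer polynomials of degree $2^{O(k)}$ and bit size $(b+s)2^{O(k)}$.

Apply this to the systems of Lemma 2 (App. B), with free variable $q-\bar p$. The number $\pi-\bar p$ is the smallest element of the solution set of one of them. It is therefore a root of a non-zero integer polynomial with coefficients of bit size $L^{O(1)}2^{O(d)}$. Since it is positive, Cauchy's root bound gives
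$$
\pi-\bar p\ge2^{-L^{O(1)}2^{O(d)}}.
$$
We can thus make (7) smaller than $\pi$ with $\delta=2^{-L^{O(1)}2^{O(d)}}$. Proposition 1 gives the claim.

**Item ii).** Let $N=d-1\ge3$. The undecided variables are $x_0\in[0,1]$ and $x_1,\dots,x_N\in[0,\tfrac98]$. The variables $v_1,\dots,v_N\in[0,1]$ belong to $\nu_1$. Rescaling $x_1,\dots,x_N$ gives the box $[0,1]^{2d-1}$ and does not affect peeling.

For $1\le j\le N$, define
$$
s=\sum_{i=1}^Nx_i,\qquad t_j=\sum_{i>\max(j,2)}x_i,\qquad z_j=x_j-1+\frac{t_j}4 .
$$
Set $c_1=c_2=\tfrac54$ and $c_j=1$ for $j\ge3$. The loss is
$$
\tfrac12\big(x_0-\tfrac{22}{15}\big)^2+\tfrac12\big(s-\tfrac94\big)^2+\tfrac12\sum_{j=1}^N\big(\tfrac12+2c_jz_j+2v_j\big)^2 .
$$
Since $z_j\ge-1$, minimizing the $j$-th term over $v_j$ gives $H(c_jz_j)$, where $H(z)=\tfrac18[1+4z]_+^2$. We have $H(z)\ge\tfrac18+z$, with equality only at $z=0$. For $z\ge0$, we have $H(z)=\tfrac18+z+2z^2$.

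From now on the $v_j$ are minimized out. For $i\ge1$, let $e_i=1-1/u_i\le\tfrac19$, with $e_i=0$ if $u_i=0$. Completing squares gives $\mathrm R=\bar p-\tfrac18+T+G$, where
$$
T=\tfrac12\big(x_0-\tfrac7{15}\big)^2+\frac{x_0}{u_0}-x_0\ \ge0,
$$
$$
G=\tfrac12\big(s-\tfrac54\big)^2+\sum_{j=1}^NH(c_jz_j)-\sum_{i=1}^Ne_ix_i .
$$
Thus $\mathrm R\le\bar p$ means $T+G\le\tfrac18$.

*Step 1: two inequalities.*

**(A)** *If $u_1\ge u_2$ and $u_1>0$, then $G\ge\tfrac18$ on the side $x_1=u_1$, and equality requires $u_1=1$. The same holds with indices $1$ and $2$ exchanged.*

Write $h=u_1-1$, $e=e_1$, $t=t_1$ and $\sigma=s-\tfrac54$. On this side, $e_1x_1=h$ and $e_2x_2\le ex_2$. Moreover,
$$
x_2=\sigma+\tfrac14-h-t,\qquad h-e=eh,\qquad h=eu_1 .
$$
If $u_1\ge\tfrac56$, then $e\ge-\tfrac15$. Using $\tfrac5{16}-\tfrac19\ge\tfrac15$, we get
$$
\begin{aligned}
G-\tfrac18&\ge\tfrac12\sigma^2+\tfrac54\big(h+\tfrac t4\big)-h-ex_2-\tfrac t9\\
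&\ge\tfrac12\sigma^2-e\sigma+\tfrac54eh+\big(\tfrac15+e\big)t\\
&\ge e^2\big(\tfrac54u_1-\tfrac12\big)\ \ge\ \tfrac12e^2 .
\end{aligned}
$$
If $u_1<\tfrac56$, then $e<0$ and $h<-\tfrac16$. The tangent inequality $H(\tfrac54z)\ge\tfrac2{25}+\tfrac z2$ gives
$$
G\ge\tfrac2{25}-\tfrac h2+\tfrac t8-\tfrac t9>\tfrac2{25}+\tfrac1{12}>\tfrac18 .
$$

**(B)** *If $j\ge3$, $u_j>0$ and $u_1,\dots,u_{j-1}\le1$, then $G\ge\tfrac18$ on the side $x_j=u_j$, and equality requires $u_j=1$.*

Indeed,
$$
G\ge H(z_j)-(u_j-1)-\tfrac19t_j\ge\tfrac18+\tfrac5{36}t_j .
$$
Equality with $\tfrac18$ forces $t_j=z_j=0$, hence $u_j=1$.

*Step 2: peeling can prune the node.* Suppose that a sub-box is stable at level $\bar p$. Its witnesses satisfy $G\le\tfrac18$. By (A), and then by (B) inductively, $u_j\le1$ for all $j\ge1$. Hence $G\ge0$ on the box.

If $u_0=1$, the corresponding witness would have $T=\tfrac{32}{225}>\tfrac18$. Therefore $u_0<1$, which implies $T>0$ on the whole box. All witnesses then satisfy $G<\tfrac18$, so (A) and (B) force $u_1=\dots=u_N=0$. But then $G\ge\tfrac{25}{32}$ and the set (5) is empty. This contradiction proves $\bar p<\pi$.

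*Step 3: peeling is slow.* For $\theta\in(0,\tfrac12]$, let $B(\theta)$ be the sub-box with $u_0=1$ and $u_j=1+h_j$, where
$$
h_1=\frac\theta{18},\qquad h_j=\frac{\theta^{\,2^{2-j}}}{18}\quad(2\le j\le N).
$$
We claim that if the current box contains $B(\theta)$ and $\theta\ge2^{-2^{N-2}}$, then after any round it contains $B(\theta-\theta^2)$.

We apply (F) with $B'=B(\theta)$. For $j\ge1$, the function $\mathrm R_j$ is obtained by replacing $e_jx_j$ with $x_j-1$ in $G$. Call the result $G_j$. Note that $H(c_iz_i)=0$ whenever $x_i+t_i/4\le\tfrac34$. In each point below, unspecified coordinates are zero and $s=\tfrac54$.

- *Index $j\ge3$.* Take $x_0=\tfrac7{15}$, $x_j=1+h_j$ and $x_{j-1}=\tfrac14-h_j$. Then $T=0$, and only the $j$-th term $H$ is non-zero. Since $e_{j-1}\ge\tfrac89h_{j-1}$ and $x_{j-1}\ge\tfrac18$,
$$
G_j\le\tfrac18+2h_j^2-\tfrac19h_{j-1}=\tfrac18 .
$$

- *Index $1$, and symmetrically index $2$.* Let $h=h_1=h_2$ and $h'=h-18h^2=(\theta-\theta^2)/18$. Take $x_0=\tfrac7{15}$, $x_1=1+h'$ and $x_2=\tfrac14-h'$. Then $T=0$. Since $h-h^2\le e_2\le h$,
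$$
G_1-\tfrac18=\frac{h'-e_2}4+\frac{25}8h'^2+e_2h'\le\Big(-\frac{17}4+\frac{33}8\Big)h^2\le0 .
$$

- *Index $0$.* Take $x_0=1$, $x_N=\tfrac34$ and $x_{N-1}=\tfrac12$. All the terms $H$ vanish. The assumption on $\theta$ gives $h_N\ge\tfrac1{36}$, so $e_N\ge\tfrac1{37}$ and
$$
T+G\le\tfrac{32}{225}-\tfrac3{148}<\tfrac18 .
$$

This proves the claim. The first of these points also shows that $r(B(\theta))\le\bar p$ for every $\theta\in(0,\tfrac12]$.

Set $\theta_0=\tfrac12$ and $\theta_{k+1}=\theta_k-\theta_k^2$. The initial box contains $B(\theta_0)$. Since
$$
\frac1{\theta_{k+1}}=\frac1{\theta_k}+\frac1{1-\theta_k}\le\frac1{\theta_k}+2,
$$
we have $\theta_k\ge1/(2k+2)$. The claim therefore applies to each of the first $2^{2^{N-2}-1}$ rounds, and none of them prunes the node. ∎

### F. Proof of Theorem 3

By Proposition 1, we must show that deciding $\pi\le\bar p$ is NP-complete. For membership, guess one of the systems of Lemma 2 and set $q=\bar p$. It has $4d$ variables, and solvability of quadratic systems in a fixed number of variables is decidable in polynomial time [18].

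For hardness, it suffices to treat $d=2$, since we can add undecided variables with interval $\{0\}$. Matsui [16] proved that the following problem is NP-hard: given a non-empty rational polyhedron $Q$ on which $\xi_1,\xi_2>0$, decide whether $\min_Q\xi_1\xi_2$ is at most a given threshold. By scaling, we take this threshold to be $1$.

The product is quasi-concave on $Q$ and does not decrease along recession directions. Its minimum is thus attained on a minimal face, at a point of polynomial bit size. We may therefore assume that $Q$ is bounded. We can also compute $K\ge1$ and $\gamma\in(0,1)$ of polynomial bit size such that $\xi_1,\xi_2\in[1/K,K]$ on $Q$, and the minimum does not lie in $(1,1+\gamma)$.

*Construction.* Let $C=2K$. Let $Z$ be the polytope of points $\boldsymbol\omega=(x_1,x_2,z,\boldsymbol\xi)$ with $\boldsymbol\xi\in Q$ and
$$
\frac1K\le z\le K,\qquad z-\frac1C\le x_1\le C-\xi_1,\qquad\frac{C+\xi_2}2\le x_2\le C+z .
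$$
It is non-empty, as one sees with $x_1=z=K$ and $x_2=C$. Write it as $\mathbf E\boldsymbol\omega\le\mathbf e$. Choose an integer $D$ of polynomial bit size such that $\tau=D^{-2}$ satisfies $22K^2\tau<\gamma$.

By Hoffman's error bound (see [19, Ch. 10]), there is a computable $\kappa$ of polynomial bit size such that every $\boldsymbol\omega$ lies within sup-distance $\kappa\|[\mathbf E\boldsymbol\omega-\mathbf e]_+\|_\infty$ of $Z$. Set $W=2\kappa/\tau$.

The undecided variables are $x_1,x_2\in[0,3K]$. The set $\nu_1$ contains $z\in[0,K]$, the entries of $\boldsymbol\xi$ with a box containing $Q$, and slacks $\mathbf v\ge\mathbf 0$ whose upper bounds accommodate every point of $Z$. We take $\lambda=1$, the loss
$$
\frac{W^2}2\|\mathbf E\boldsymbol\omega+\mathbf v-\mathbf e\|_2^2+\frac12\Big(D-\frac z{CD}\Big)^2,
$$
and $\bar p=|\nu_1|+D^2/2+1+\tau$. The inequality $\mathrm R\le\bar p$ then reads
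$$
\frac{W^2}2\|\mathbf E\boldsymbol\omega+\mathbf v-\mathbf e\|_2^2+\frac{x_1}{u_1}+\frac{x_2}{u_2}-\frac zC+\frac{\tau z^2}{2C^2}\le1+\tau. \tag{13}
$$

*From a small product to a stable box.* Let $\boldsymbol\xi\in Q$ satisfy $\xi_1\xi_2\le1$. Set $u_1=C-\xi_1$ and $u_2=C+\xi_2$. The points
$$
(u_1,\ u_2/2,\ K,\ \boldsymbol\xi)\qquad\text{and}\qquad(\xi_2-1/C,\ u_2,\ \xi_2,\ \boldsymbol\xi)
$$
belong to $Z$ and to the box. With exact slacks, both satisfy (13). For the second point, this uses $\xi_2-1/C\le u_1\xi_2/C$. Hence the box is stable.

*From a stable box to a small product.* Since $z/C\le\tfrac12$, any point satisfying (13) has residual norm at most $2/W$. It is therefore within distance $\tau$ of $Z$. In particular $x_1,x_2>0$, so a stable box has both sides. Let $\boldsymbol\omega,\boldsymbol\omega'\in Z$ be within distance $\tau$ of the witnesses of $x_1=u_1$ and $x_2=u_2$, respectively.

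At the first witness, (13) bounds the second coordinate by $u_2(\tfrac12+\tau)$. Passing to $\boldsymbol\omega$ and using $u_2\le3K$, we get
$$
u_1\le C-\xi_1+\tau,\qquad C+\xi_2\le u_2+8K\tau. \tag{14}
$$
At the second witness, (13) bounds the first coordinate by $u_1\big((z'+\tau)/C+\tau\big)$. Passing to $\boldsymbol\omega'$ and using $u_1\le3K$, we get
$$
z'-\frac1C\le\frac{u_1z'}C+6K\tau,\qquad u_2\le C+z'+\tau. \tag{15}
$$
The first inequalities in (14) and (15) give $\xi_1z'\le1+13K^2\tau$. The second ones give $\xi_2\le z'+9K\tau$. Hence
$$
\xi_1\xi_2\le1+22K^2\tau<1+\gamma,
$$
so $\min_Q\xi_1\xi_2\le1$. ∎

## Appendix B. Technical Lemma

**Lemma 2.** *Every rational instance has a finite family of systems in the variables $(\boldsymbol\mu,q)\in\mathbb R^{4d}\times\mathbb R$ such that $q\ge\pi$ if and only if one of the systems has a solution $\boldsymbol\mu$. Each system consists of equations and inequalities of degree at most two with rational coefficients. Each is specified by a string of length $L^{O(1)}$, from which it can be recognized and written down in polynomial time.*

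*Proof.* Encode a sub-box by $\boldsymbol\mu=(l_j,u_j,1/l_j,1/u_j)_{j\in\nu_\bullet}$, where the inverse of a zero bound is recorded as $0$.

Minimize $\mathrm R(\cdot;B)$ over $B$, or over one of its sides. Among the minimizers, choose $\mathbf x$ for which the set $I=\{i:x_i\notin\{l_i,0,u_i\}\}$ has the fewest elements. The columns of $\mathbf A_I$ are then linearly independent. Otherwise, move $\mathbf x_I$ along a non-zero vector of their kernel. The objective changes linearly, with zero slope by optimality. We could thus continue until one more coordinate leaves $I$, a contradiction.

Stationarity in the coordinates of $I$ gives
$$
\mathbf A_I^{\mathrm T}(\mathbf y-\mathbf A\mathbf x)=\lambda\mathbf g_I. \tag{16}
$$
Here $g_i=0$ for $i\in\nu_1$. For $i\in\nu_\bullet$, we have $g_i=1/u_i$ if $x_i>0$ and $g_i=1/l_i$ if $x_i<0$.

The *pattern* of $\mathbf x$ records, for each $i$, whether $x_i$ equals $l_i$, $0$ or $u_i$, or lies in $(l_i,0)$ or $(0,u_i)$. Given the pattern, (16) determines $\mathbf x$ as an affine function $\mathbf x(\boldsymbol\mu)$ whose coefficients are computable in polynomial time.

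A system is specified by the list of zero bounds, one pattern for the box, and one pattern for each side. Each pattern must have independent columns $\mathbf A_I$ and set $\mathbf x_{\nu_0}=\mathbf 0$. The pattern of a side must also place the point on that side. The system states that:

- $\boldsymbol\mu$ encodes a sub-box with the listed zero bounds;
- each $\mathbf x(\boldsymbol\mu)$ satisfies the non-strict form of the inequalities in its pattern;
- each $\mathbf x(\boldsymbol\mu)$ has relaxed value at most $q$.

Since the patterns fix all signs, these conditions have degree at most two. Any solution yields a sub-box stable at level $q$. Conversely, such a sub-box yields a solution through the minimizers chosen above. By Lemma 1, such a sub-box exists exactly when $q\ge\pi$. ∎
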